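# Clairvoyant Versus Causal Benchmarks in Distributionally Robust Regret Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Taha and Bitar design linear-quadratic controllers that minimize worst-case *ex-post* regret, measured against a clairvoyant controller, when the disturbance mean lies in a Euclidean ball and the covariance lies in a Schatten $p$-norm ball. We ask how much can be gained by minimizing *ex-ante* regret instead, measured against the best causal affine controller that knows the distribution.

For time-separable costs, a nominally deterministic initial state, and any positive covariance radius, nothing can be gained. The two minimax values coincide, and their controller is ex-ante optimal among affine policies, and among all causal policies if the mean is known.

For stabilizable and detectable time-invariant problems with a known mean, a nominal covariance generated by a stable and stably invertible rational filter, and $p<\infty$, the long-run ex-ante regret is a staircase function of the radius. We locate every jump and show that, between jumps, the gap between the two criteria is an optimal time-varying $\mathcal H_2$ model reduction error. For $p=\infty$, white nominal noise, and at least twice as many states as inputs, a continuous closed-form expression replaces the staircase. Finally, for time-varying systems and every fixed $p<\infty$, computing the minimax ex-ante regret is NP-hard.

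## 1. Introduction

Regret-based control design tries to avoid the pessimism of worst-case cost minimization by comparing a controller with a better-informed benchmark. When the disturbance distribution is ambiguous, two benchmarks are in use. The *ex-post* benchmark knows the realized disturbance trajectory in advance. The *ex-ante* benchmark knows only its distribution and must act causally. Ex-post regret charges the controller for failing to see the future, even when there is no ambiguity. One might therefore expect the ex-ante criterion to yield sharper guarantees and better controllers.

The ex-post criterion has been studied for norm-bounded disturbances (Sabag et al., 2021; Goel and Hassibi, 2023) and for Wasserstein ambiguity sets (Al Taha et al., 2023; Kargin et al., 2024). Al Taha and Bitar (2025) reduce it to a convex program for ambiguity sets that bound the mean and covariance of the whole disturbance trajectory. Their experiments also report ex-ante regret, but their theory does not address it.

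For the ex-ante criterion, Eldar and Merhav (2004) treat linear estimation under covariance uncertainty without causality constraints. Fiechtner and Blanchet (2025) prove NP-hardness for static Wasserstein problems with max-affine losses. The closest control results are those of Fiechtner and Blanchet (2026a,b,c). They give exact semidefinite programs over affine policies and, for a common stage law, show that the minimax regret grows logarithmically with the horizon. Their disturbances are independent across time, so the benchmark's only advantage is knowledge of the means. Nylöf et al. (2026) allow temporal correlation, but minimize worst-case cost. To our knowledge, minimax ex-ante regret in linear-quadratic control has not been characterized when the temporal correlations are uncertain.

**Main Contributions:** We work with the ambiguity set of Al Taha and Bitar (2025), whose covariance radius is $r_2$.

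First, for time-separable costs, we show that their controller is within a factor $r_2/(r_2-r_0)$ of the minimax ex-ante regret whenever $r_2>r_0$ (Theorem 2). The threshold $r_0$ is bounded in terms of the state dimension and the spectral norm of the nominal covariance. It vanishes when the initial state is nominally deterministic. The comparison is with all affine policies, and with all causal policies when the mean is known. The proof hides a few numbers describing the future in an early disturbance, in a form that only the benchmark can decode.

Second, for a known mean and $p<\infty$, we determine the long-run gap between the two criteria in the time-invariant setting of Assumption 1, at every radius other than the jump points (Theorem 4). Let $\lambda_*$ be the minimum of the nominal spectrum. For $k^{1/p}\lambda_*<r_2<(k+1)^{1/p}\lambda_*$, the gap is the error of the best order-$k$ time-varying approximation to the anticausal part of the clairvoyant controller. Theorem 5 treats $p=\infty$ for white nominal noise and at least twice as many states as inputs.

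Third, we show that their tractable reformulation has no general ex-ante counterpart unless P = NP. For each fixed $p<\infty$, computing the ex-ante value for time-varying systems is NP-hard, even with separable costs and identity nominal covariance (Theorem 6).

**Paper Organization:** Sec. 2 defines the two criteria. Sec. 3 shows when they agree, and Sec. 4 determines their gap. Sec. 5 treats complexity, Sec. 6 gives examples, and Sec. 7 concludes. Proofs are in App. A.

**Notation and Terminology:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. Thus $\|\cdot\|_\infty$ is the spectral norm. Throughout, $1/p+1/q=1$. Gain matrices have block rows $t=0,\dots,T-1$ and block columns $j=0,\dots,T$, and $X_t$ is block row $t$ of $X$. The matrix $[X]_+$ keeps the blocks with $j>t$ and sets the others to zero. The space of causal gains is $\mathcal L:=\{X:[X]_+=0\}$.

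## 2. Problem Formulation

The system is
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad t=0,\dots,T-1,$$
with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^{n_u}$. The disturbance trajectory $w\in\mathbb R^n$ has blocks $w_{[0]}:=x_0$ and $w_{[j]}:=w_{j-1}$ for $1\le j\le T$. The input trajectory is $u\in\mathbb R^m$, where $m=n_uT$.

The cost is $J(u,w)=x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$. It is *separable* if $Q$ and $R$ are block diagonal, with blocks $Q_t$ and $R_t$. A policy $u=\phi(w)$ is *causal* if each $u_t$ is a Borel function of $w_{[0]},\dots,w_{[t]}$. Let $\mathcal A$ denote the causal affine policies.

The ambiguity set $\mathcal P$ consists of all distributions whose mean $\mu$ and covariance $\Sigma$ satisfy
$$|\mu-\widehat\mu|^2\le r_1,\qquad \|\Sigma-\widehat\Sigma\|_p\le r_2 .$$

### 2.1 Ex-Post Regret

The clairvoyant input is linear in $w$, say $K^ow$. Completing the square gives a matrix $D\succ0$ such that
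$$\mathrm{Reg}(u,w):=J(u,w)-\min_{u'}J(u',w)=(u-K^ow)^\top D(u-K^ow).$$
Put $C(K):=(K-K^o)^\top D(K-K^o)$. Al Taha and Bitar (2025) prove that
$$V_{\rm post}(r_1,r_2):=\min_{\phi\in\mathcal A}\sup_{P\in\mathcal P}\mathbb E_P\mathrm{Reg}(\phi(w),w)=\min_{K\in\mathcal L}\Big\{\mathrm{Tr}(\widehat\Sigma C(K))+r_1\|C(K)\|_\infty+r_2\|C(K)\|_q\Big\}.\tag{1}$$
Any minimizer $K^\star$ yields an optimal policy $\phi^\star(w)=K^\star(w-\widehat\mu)+K^o\widehat\mu$.

### 2.2 Ex-Ante Regret

As in their experiments, the ex-ante regret of $\phi$ under a distribution $P$ with covariance $\Sigma$ is
$$\rho(\phi,P):=\mathbb E_PJ(\phi(w),w)-\min_{\phi'\in\mathcal A}\mathbb E_PJ(\phi'(w),w)=\mathbb E_P\mathrm{Reg}(\phi(w),w)-g(\Sigma),$$
where $g(\Sigma):=\min_{K\in\mathcal L}\mathrm{Tr}(\Sigma C(K))$. Define
$$\bar\rho(\phi):=\sup_{P\in\mathcal P}\rho(\phi,P),\qquad V^{\mathcal A}_{\rm ante}:=\inf_{\phi\in\mathcal A}\bar\rho(\phi),\qquad V_{\rm ante}:=\inf_{\phi\text{ causal}}\bar\rho(\phi).$$
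Affine policies are optimal under a known Gaussian distribution. Hence
$$0\le V_{\rm ante}\le V^{\mathcal A}_{\rm ante}\le\bar\rho(\phi^\star)\le V_{\rm post}-\inf_{\Sigma\succeq0,\ \|\Sigma-\widehat\Sigma\|_p\le r_2}g(\Sigma)\le V_{\rm post}.\tag{2}$$
Since $g$ is concave, evaluating $\bar\rho$ at an affine policy requires maximizing a convex function of $\Sigma$.

**Remark 1 (Choice of benchmark).** All our lower bounds use Gaussian members of $\mathcal P$. Every result therefore also holds if $\mathcal P$ is restricted to Gaussian distributions and the benchmark may be any causal policy.

## 3. Equivalence of the Two Criteria

### 3.1 Reformulation as a Prediction Problem

Translating $w$ by $\widehat\mu$ and $u$ by $K^o\widehat\mu$, we may assume $\widehat\mu=0$. Factor $D=S^\top S$ with $S$ block lower triangular. For an invertible block lower-triangular matrix $L$, define
$$H:=[SK^oL]_+ .$$
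Take $L^{-1}w$ as the disturbance, and call it $w$ again. The substitution $\psi(w)=S\phi(Lw)-(SK^oL-H)w$ is a bijection on causal policies and on causal affine policies. It gives
$$\mathrm{Reg}=|\psi(w)-Hw|^2,\qquad g(\Sigma)=\min_{X\in\mathcal L}\mathrm{Tr}\big((X-H)\Sigma(X-H)^\top\big).\tag{3}$$
The controller must thus predict $H_tw$ from the blocks seen by time $t$.

**Definition 1 (Model reduction error).** A matrix $G=[G]_+$ has *order at most $k$* if
$$G_{t,j}=c_t\,a_{t+1}\cdots a_{j-1}\,b_j\qquad(j>t)$$
for some $c_t\in\mathbb R^{n_u\times k}$, $a_i\in\mathbb R^{k\times k}$, and $b_j\in\mathbb R^{k\times n_x}$. Set
$$\mathcal E_k(H):=\inf\{\|H-G\|_F^2: G\text{ has order at most }k\}.$$

These matrices are the anticausal time-varying systems with $k$ states (Dewilde and van der Veen, 1998). An equivalent formula is
$$\mathcal E_k(H)=\inf_{\mathrm{rank}\,Y\le k}\|H-[Y]_+\|_F^2.\tag{4}$$
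Indeed, $[Y]_+$ has order at most $k$, with $a_i=I$. Conversely, if all $a_i$ are invertible and $\Phi_t:=a_1\cdots a_t$, then $G_{t,j}=(c_t\Phi_t^{-1})(\Phi_{j-1}b_j)$. Invertible matrices are dense, which proves (4). This closure argument is familiar for semiseparable matrices (Vandebril et al., 2005).

The following lemma underlies most of our lower bounds. If $k$ early directions carry no noise, an arbitrarily small change of covariance can give the benchmark $k$ linear measurements of the future, while giving no help to the controller.

**Lemma 1.** *In the coordinates of (3), let $\Sigma^0\succeq0$ satisfy $\Sigma^0U=0$, where $U$ has $k\ge1$ orthonormal columns supported on blocks $0,\dots,\tau$. Put*
$$\beta:=\|\Sigma^0\|_\infty\Big(\mathcal E_k(H)+\sum_{t<\tau}\|H_t\|_F^2\Big).$$
*For every $\eta>0$, there is a set $\mathcal U$ of covariances within Frobenius distance $\eta$ of $\Sigma^0$ such that:*

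1. *$g(\Sigma)\le\beta+\eta$ for every $\Sigma\in\mathcal U$;*
2. *$\sup_{\Sigma\in\mathcal U}\mathbb E_{\mathcal N(0,\Sigma)}|\psi(w)-Hw|^2\ge g(\Sigma^0)$ for every causal $\psi$.*

### 3.2 Ex-Ante Optimality of the Ex-Post Controller

For separable costs and $L=I$, the matrix $H$ has order at most $n_x$. The initial state therefore has enough coordinates to carry everything the benchmark needs. Let $\Pi$ be the projection that sets the block $x_0$ to zero, and define
$$r_0:=\|\widehat\Sigma-\Pi\widehat\Sigma\Pi\|_p\le(2n_x)^{1/p}\|\widehat\Sigma\|_\infty .$$
The inequality holds because the difference has rank at most $2n_x$ and spectral norm at most $\|\widehat\Sigma\|_\infty$.

**Theorem 2.** *Let the cost be separable, $p\in[1,\infty]$, $r_1\ge0$, and $r_2>r_0$. Then*
$$\Big(1-\frac{r_0}{r_2}\Big)V_{\rm post}(r_1,r_2)\le V_{\rm post}(r_1,r_2-r_0)\le V^{\mathcal A}_{\rm ante}\le\bar\rho(\phi^\star)\le V_{\rm post}(r_1,r_2).$$
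*If $r_1=0$, the same holds with $V_{\rm ante}$ in place of $V_{\rm ante}^{\mathcal A}$.*

*In particular, if $x_0$ has zero nominal covariance, then $V^{\mathcal A}_{\rm ante}=\bar\rho(\phi^\star)=V_{\rm post}$ for every $r_2>0$. When $r_1=0$, this common value also equals $V_{\rm ante}$.*

In the last case, the convex program (1) solves the ex-ante problem exactly, at every horizon. The proof uses the fact that the ambiguity set still allows $x_0$ a small nonzero variance. For a general nominal covariance of bounded spectral norm and a fixed state dimension, the relative improvement over $\phi^\star$ is $O(1/r_2)$, uniformly in the horizon.

## 4. The Gap Between the Two Criteria

Throughout this section, $r_1=0$ and $\widehat\Sigma\succ0$. We choose $L$ so that $\widehat\Sigma=LL^\top$.

### 4.1 Finite-Horizon Bounds

The next theorem does not require separability. Its upper bound shows that hiding $k$ numbers is, to leading order in the horizon, the best use of a radius that cannot silence $k+1$ directions.

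**Theorem 3.** *Let $p<\infty$, $0\le k<n$, $\varrho:=r_2/\lambda_{\min}(\widehat\Sigma)$, and $\Delta:=\varrho\,m^{1/q}\|H\|_\infty^2$.*

1. *$\|H\|_F^2\le V_{\rm post}\le\|H\|_F^2+\Delta$.*
2. *If $\delta:=1-\varrho(k+1)^{-1/p}>0$, then*
$$\bar\rho(\phi^\star)\le\|H\|_F^2-\mathcal E_k(H)+\Delta\big(1+\lceil\log_2(T+1)\rceil^2/\delta\big).$$
3. *If $U$ has $k$ orthonormal columns supported on blocks $0,\dots,\tau$, and $\|LUU^\top L^\top\|_p<r_2$, then*
$$V_{\rm ante}\ge\|H\|_F^2-\mathcal E_k(H)-2\tau n_u\|H\|_\infty^2 .$$

### 4.2 A Staircase for Finite $p$

**Assumption 1.** The cost is separable, and $(A_t,B_t,Q_t,R_t)=(A,B,Q_0,R_0)$ for all $t$. The pair $(A,B)$ is stabilizable and $(A,Q_0^{1/2})$ is detectable. The matrix $L$ is the block Toeplitz matrix of a fixed stable rational filter $\ell(z)=\sum_{i\ge0}\ell_iz^{-i}$ that has a stable causal inverse.

Let $\Omega$ be the stabilizing solution of the algebraic Riccati equation. Put $M:=R_0+B^\top\Omega B$ and $\bar A:=A-BM^{-1}B^\top\Omega A$, and define
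$$h_j:=-M^{-1/2}B^\top(\bar A^\top)^{j-1}\sum_{i\ge0}(\bar A^\top)^i\Omega\,\ell_i\quad(j\ge1),\qquad \lambda_*:=\min_{|z|=1}\sigma_{\min}(\ell(z))^2 .$$
Let $d\le n_x$ be the McMillan degree of $(h_j)$, that is, the rank of its block Hankel matrix. Let $\mathsf H_T$ have blocks $h_{j-t}$ for $j>t$, and zero blocks elsewhere.

**Theorem 4.** *Under Assumption 1, the limits $e_k:=\lim_{T\to\infty}\mathcal E_k(\mathsf H_T)/T$ exist, and*
$$\sum_{j\ge1}\|h_j\|_F^2=e_0>e_1>\dots>e_d=0=e_{d+1}=\cdots.$$
*Fix $p<\infty$, an integer $k\ge0$, and a radius with $k^{1/p}\lambda_*<r_2<(k+1)^{1/p}\lambda_*$. Then*
$$\lim_{T\to\infty}\frac{V_{\rm post}}T=e_0,\qquad \lim_{T\to\infty}\frac{V_{\rm ante}}T=\lim_{T\to\infty}\frac{\bar\rho(\phi^\star)}T=e_0-e_k .$$

The long-run ex-ante regret thus has exactly $d$ jumps. Changing the benchmark improves the guarantee (1) by exactly $e_k$ per period, and changing the controller gives no further improvement at this order. The proof shows that the nominal controller attains the same limit.

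Suppose $\widehat\Sigma=I$, $(A,B)$ is controllable, and $Q_0\succ0$. Then $\Omega$ is invertible and $(\bar A,B)$ is controllable, so $d=n_x$. The last jump occurs at $n_x^{1/p}$, which is exactly the threshold $r_0$ of Theorem 2. Below $r_0$, the two values differ by an amount linear in $T$.

### 4.3 The Spectral Norm

A spectral-norm ball allows all directions to be perturbed at once, and the behavior changes.

**Theorem 5.** *Under Assumption 1, let $L=I$, $p=\infty$, and $n_x\ge2n_u$. For every fixed $r_2>0$, we have $V_{\rm post}/T\to(1+r_2)e_0$ and*
$$\lim_{T\to\infty}\frac{V_{\rm ante}}T=\lim_{T\to\infty}\frac{\bar\rho(\phi^\star)}T=\Big(\sqrt{1+r_2}-\sqrt{\max\{1-r_2,0\}}\Big)^2e_0 .$$

**Remark 2 (Conditioning).** The covariances in Lemma 1 are singular, and the benchmark decodes them with large gains. The ambiguity set and the definition of ex-ante regret permit both. Linear growth of ex-ante regret does not require such degeneracy: in Theorem 5 with $r_2<1$, every admissible covariance has condition number at most $(1+r_2)/(1-r_2)$.

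## 5. Computational Complexity

Theorem 3 ties the ex-ante value to a nonconvex approximation problem. Between the first two thresholds, that problem can encode the clique number of a graph.

**Theorem 6.** *Fix $p\in[1,\infty)$ and $r_2\in(1,2^{1/p})$, and let $r_1=0$ and $\widehat\Sigma=I$. Given a time-varying system and a separable cost, it is NP-hard to compute $V_{\rm ante}$, or $V^{\mathcal A}_{\rm ante}$, to within additive error $1$. This holds even if all entries are integers of polynomial magnitude. The dimensions and the horizon are part of the input.*

For these same instances, setting the nominal variance of $x_0$ to zero makes both values equal to that of the convex program (1), by Theorem 2.

## 6. Examples

**A delay line.** Let $x^i_{t+1}=x^{i+1}_t+w^i_t$ for $i<d$ and $x^d_{t+1}=u_t+w^d_t$. Take the stage cost $(x_t^1)^2+u_t^2$, with $L=I$ and $r_1=0$. Then $\Omega=I$, $M=2$, and $\bar A=A$. The rows $-\sqrt2h_1,\dots,-\sqrt2h_d$ are the $d$ coordinate vectors, and $h_j=0$ for $j>d$.

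Let $k\le d$. Keeping only $h_1,\dots,h_k$ gives a system of order $k$, so $e_k\le(d-k)/2$. Conversely, every block column $j\ge d$ of $\mathsf H_T$ contains $-1/\sqrt2$ times a $d\times d$ permutation matrix. A rank-$k$ approximation leaves squared error at least $(d-k)/2$ there. Thus $e_k=(d-k)/2$. For $p<\infty$ and noninteger $r_2^p$,
$$\frac{V_{\rm post}}T\to\frac d2,\qquad \frac{V_{\rm ante}}T\to\frac{\min\{\lfloor r_2^p\rfloor,d\}}2 .$$

**The damped double integrator.** The plant used by Al Taha and Bitar (2025) is controllable, with $n_x=2$, $n_u=1$, and $Q_0=I$. Take $\widehat\Sigma=I$ in place of their sample covariance, and $r_1=0$. For $p<\infty$, the limit of $V_{\rm ante}/V_{\rm post}$ is zero for $r_2<1$, a constant in $(0,1)$ for $1<r_2<2^{1/p}$, and one for $r_2>2^{1/p}$. For $p=\infty$, it is $1/4$ at $r_2=0.6$, $4/9$ at $r_2=0.8$, and one for $r_2\ge1$.

## 7. Conclusion

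When temporal correlations are uncertain, knowing the covariance can be as valuable as knowing the future. For separable costs, this makes the controller of Al Taha and Bitar ex-ante optimal among affine policies up to the factor $r_2/(r_2-r_0)$ whenever $r_2>r_0$. In the stationary setting with known mean and finite $p$, the remaining gap in the guarantee is a model reduction error. We have not determined the limits at the jump radii, the spectral-norm limit outside the hypotheses of Theorem 5, or the optimum over nonlinear policies when $r_1>0$.

# Supplementary Material

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 1

By (4), choose $Y=CZ$, with $C\in\mathbb R^{m\times k}$ and $Z\in\mathbb R^{k\times n}$, such that
$$\|\Sigma^0\|_\infty\|H-[Y]_+\|_F^2\le\|\Sigma^0\|_\infty\mathcal E_k(H)+\eta/2 .$$
Let $y\sim\mathcal N(0,\Sigma^0)$. For an invertible $\Theta\in\mathbb R^{k\times k}$, set
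$$w:=y+U\Theta Zy .$$
This vector is Gaussian, and its covariance $\Sigma_\Theta$ tends to $\Sigma^0$ as $\Theta\to0$. We take $\mathcal U:=\{\Sigma_\Theta:\Theta\text{ invertible},\ \|\Theta\|_\infty\le\epsilon\}$ for a small $\epsilon>0$.

**(Step 1) The benchmark can decode.** Since $U^\top y=0$ almost surely,
$$Zy=\Theta^{-1}U^\top w,\qquad y=w-UU^\top w .$$
At a time $t\ge\tau$, both $Zy$ and $y_{[0]},\dots,y_{[t]}$ are therefore linear functions of the observed blocks of $w$. So is $([Y]_+y)_t$, which is $C_tZy$ minus the contribution of $y_{[0]},\dots,y_{[t]}$.

Use this prediction for $t\ge\tau$, and predict zero for $t<\tau$. Since $H_tw=H_ty$ for $t\ge\tau$,
$$g(\Sigma_\Theta)\le\|\Sigma^0\|_\infty\|H-[Y]_+\|_F^2+\|\Sigma_\Theta\|_\infty\sum_{t<\tau}\|H_t\|_F^2 .$$
This proves part 1 for small $\epsilon$.

**(Step 2) The controller cannot decode.** If $Zy=0$ almost surely, then $w=y$, and part 2 holds because Gaussian conditional expectations are linear. Otherwise $Zy\ne0$ almost surely.

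We use an approximately invariant prior, as in the classical Hunt–Stein argument. Fix $b>2a>0$. Independently of $y$, let $\Theta=sO$, where $O$ is Haar distributed on the orthogonal group and $\log s$ is independent and uniform on $[\log\epsilon-b,\log\epsilon]$. Put
$$\xi:=\Theta Zy,\qquad E_a:=\{e^{-a}\le|Zy|\le e^a\}.$$
Given $y\in E_a$, the direction of $\xi$ is uniform. Independently of that direction, $\log|\xi|$ is uniform on an interval of length $b$ that contains
$$I:=[\log\epsilon-b+a,\ \log\epsilon-a].$$
The conditional law of $\xi$ therefore dominates $(1-2a/b)\nu$, where $\nu$ is the rotation-invariant law with $\log|\xi|$ uniform on $I$. The law $\nu$ does not depend on $y$.

For each fixed $\xi$, the map $y\mapsto\psi(y+U\xi)-HU\xi$ is causal. Bounding the supremum below by the prior average, and letting $b\to\infty$, gives
$$\sup_{\Sigma\in\mathcal U}\mathbb E_{\mathcal N(0,\Sigma)}|\psi(w)-Hw|^2\ge\inf_{\psi'\text{ causal}}\mathbb E\big[\mathbf 1_{E_a}|\psi'(y)-Hy|^2\big].$$

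**(Step 3) Removing the truncation.** Let $\mathcal F_t:=\sigma(y_{[0]},\dots,y_{[t]})$. With $0/0:=0$, the last infimum equals
$$\sum_t\mathbb E\left[\mathbf 1_{E_a}|H_ty|^2-\frac{|\mathbb E[\mathbf 1_{E_a}H_ty\mid\mathcal F_t]|^2}{\mathbb P(E_a\mid\mathcal F_t)}\right].$$
By the conditional Cauchy–Schwarz inequality, the fraction is at most $\mathbb E[|H_ty|^2\mid\mathcal F_t]$. As $a\to\infty$ through the integers, it converges almost surely to $|\mathbb E[H_ty\mid\mathcal F_t]|^2$. By dominated convergence, the sum tends to $\sum_t\mathbb E|H_ty-\mathbb E[H_ty\mid\mathcal F_t]|^2$. This equals $g(\Sigma^0)$ because $y$ is Gaussian. ∎

### A.2 Proof of Theorem 2

Take $L=I$.

**(Step 1) The order of $H$.** Starting from $\Omega_T=Q_T$, define
$$M_t=R_t+B_t^\top\Omega_{t+1}B_t,\qquad F_t=M_t^{-1}B_t^\top\Omega_{t+1}A_t,$$
$$\bar A_t=A_t-B_tF_t,\qquad \Omega_t=Q_t+A_t^\top\Omega_{t+1}\bar A_t .$$
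Dynamic programming with known $w$ gives the standard identity (cf. Foster and Simchowitz, 2020; Goel and Hassibi, 2020)
$$\mathrm{Reg}(u,w)=\sum_t\big|M_t^{1/2}(u_t+F_tx_t)+M_t^{-1/2}B_t^\top\zeta_t\big|^2,\qquad \zeta_t:=\sum_{j>t}\bar A_{t+1}^\top\cdots\bar A_{j-1}^\top\Omega_jw_{[j]} .$$
The state $x_t$ depends only on earlier inputs and on $w_{[0]},\dots,w_{[t]}$. For the factor $S$ defined by this identity, we therefore have
$$[SK^o]_{t,j}=-M_t^{-1/2}B_t^\top\bar A_{t+1}^\top\cdots\bar A_{j-1}^\top\Omega_j\qquad(j>t).\tag{5}$$
Hence $\mathcal E_{n_x}(H)=0$.

**(Step 2) Silencing the initial state.** Fix $0<r'<r_2-r_0$ and $\Sigma\succeq0$ with $\|\Sigma-\widehat\Sigma\|_p\le r'$. The covariance $\Sigma^0:=\Pi\Sigma\Pi$ satisfies
$$\|\Sigma^0-\widehat\Sigma\|_p\le\|\Pi(\Sigma-\widehat\Sigma)\Pi\|_p+r_0<r_2 .$$
Lemma 1 applies with $\tau=0$, $k=n_x$, and $\beta=0$. For small $\eta$, all the covariances it provides are admissible. We will also use that $H\Pi=H$, so that
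$$(X-H)\Pi=X\Pi-H\quad\text{and}\quad X\Pi\in\mathcal L\qquad\text{for all }X\in\mathcal L.\tag{6}$$

**(Step 3) Affine policies.** Let $\psi(w)=Xw+v$ and $N:=X-H$. Under moments $(\mu,\Sigma')$, the ex-ante regret is
$$|N\mu+v|^2+\mathrm{Tr}(N\Sigma'N^\top)-g(\Sigma').$$
Take $\mu$ to be $\sqrt{r_1}$ times a leading right singular vector of $N$, with the sign that makes $v^\top N\mu\ge0$. Take $\Sigma'\in\mathcal U$ and let $\eta\to0$. Part 1 of Lemma 1 gives
$$\bar\rho(\psi)\ge r_1\|N\|_\infty^2+\mathrm{Tr}(N\Sigma^0N^\top)\ge r_1\|N\Pi\|_\infty^2+\mathrm{Tr}\big((N\Pi)\Sigma(N\Pi)^\top\big).$$
Now maximize over $\Sigma$. By (6), the result is the objective of (1) at a causal gain, with radii $(r_1,r')$. Thus $V_{\rm ante}^{\mathcal A}\ge V_{\rm post}(r_1,r')$.

**(Step 4) All causal policies.** Both parts of Lemma 1 give $V_{\rm ante}\ge g(\Sigma^0)$, and (6) gives $g(\Sigma^0)\ge g(\Sigma)$. By Sion's minimax theorem, $\sup_\Sigma g(\Sigma)=V_{\rm post}(0,r')$. This last step is the usual Gaussian saddle-point argument (Taşkesen et al., 2023). Hence $V_{\rm ante}\ge V_{\rm post}(0,r')$.

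Finally, (1) implies $V_{\rm post}(r_1,\theta r)\ge\theta V_{\rm post}(r_1,r)$ for $\theta\in[0,1]$. This permits the limit $r'\uparrow r_2-r_0$ and also proves the first inequality of the theorem. The upper bounds come from (2). ∎

### A.3 Proof of Theorem 3

In the coordinates of (3), the nominal covariance is $I$, and every admissible covariance satisfies $\|\Sigma-I\|_p\le\varrho$.

*Proof of 1.* The lower bound is $g(I)=\|H\|_F^2$. For the upper bound, take $X=0$ and use Hölder's inequality with $\|H^\top H\|_q\le m^{1/q}\|H\|_\infty^2$.

*Proof of 2.* Fix an admissible $\Sigma$. By (2) and part 1, it suffices to show that
$$g(\Sigma)\ge\mathcal E_k(H)-\Delta\lceil\log_2(T+1)\rceil^2/\delta.\tag{7}$$

Let $\mathcal V$ be spanned by orthonormal eigenvectors for the $k$ smallest eigenvalues of $\Sigma$. All remaining eigenvalues are at least $\delta$, since otherwise $\|\Sigma-I\|_p>(k+1)^{1/p}(1-\delta)=\varrho$. Let $W$ be the inverse of $\Sigma$ on $\mathcal V^\perp$ and the identity on $\mathcal V$. Then $\|W-I\|_p\le\varrho/\delta$.

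Let $\mathcal S_t$ be the sum of $\mathcal V$ and the coordinate subspace of blocks $0,\dots,t$. Define $N$ by projecting the rows of each $H_t$ onto $\mathcal S_t^\perp$. We establish three facts about $N$.

First, $H-N$ is the sum of a causal matrix and a matrix $Y$ with rows in $\mathcal V$. Thus $[N]_+=H-[Y]_+$, and (4) gives
$$\|N\|_F^2\ge\mathcal E_k(H).\tag{8}$$

Second, let $X\in\mathcal L$, let $a^\top$ be a row of $N$, and let $b^\top$ be the corresponding row of $H-X$. Then $a^\top b=|a|^2$ and $\Sigma Wa=a$. Expanding $(b-Wa)^\top\Sigma(b-Wa)\ge0$ gives $b^\top\Sigma b\ge2|a|^2-a^\top Wa$. Summing over rows and minimizing over $X$,
$$g(\Sigma)\ge\|N\|_F^2-\mathrm{Tr}\big(N(W-I)N^\top\big)\ge\|N\|_F^2-\frac{\varrho}{\delta}\,m^{1/q}\|N\|_\infty^2.\tag{9}$$

Third, we bound $\|N\|_\infty$ by the dyadic argument for triangular truncation (Kwapień and Pełczyński, 1970). Decompose $\mathbb R^n$ into the spaces $\mathcal S_j\ominus\mathcal S_{j-1}$ for $0\le j\le T$, where $\mathcal S_{-1}:=\{0\}$ and $\mathcal S_T:=\mathbb R^n$. In this column decomposition, $N$ keeps exactly the blocks $(t,j)$ of $H$ with $j>t$.

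Group these pairs by the most significant binary digit in which $t$ and $j$ differ. Each group is a union of rectangles with disjoint row sets and disjoint column sets, so it contributes spectral norm at most $\|H\|_\infty$. Hence
$$\|N\|_\infty\le\lceil\log_2(T+1)\rceil\,\|H\|_\infty .$$
Together with (8) and (9), this proves (7).

*Proof of 3.* For $k=0$, the claim follows from (2). Otherwise take $\Sigma^0=I-UU^\top$. By hypothesis, all covariances sufficiently close to $\Sigma^0$ are admissible. Under $\mathcal N(0,\Sigma^0)$, the blocks after $\tau$ are independent standard Gaussian vectors, independent of the earlier blocks. So $g(\Sigma^0)\ge\sum_{t\ge\tau}\|H_t\|_F^2$, and Lemma 1 gives
$$V_{\rm ante}\ge\|H\|_F^2-\mathcal E_k(H)-2\sum_{t<\tau}\|H_t\|_F^2 .$$
It remains to note that $\|H_t\|_F^2\le n_u\|H\|_\infty^2$. ∎

### A.4 Proof of Theorem 4

**(Step 1) The limits $e_k$.** The matrix $\mathsf H_{T+T'}$ contains disjoint copies of the anticausal parts of $\mathsf H_T$ and $\mathsf H_{T'}$. Restricting an approximant to either copy does not increase its order. Hence $\mathcal E_k(\mathsf H_T)$ is superadditive in $T$. It is at most $T\sum_j\|h_j\|_F^2$, so the limit exists by Fekete's lemma. The formula for $e_0$ is immediate. Since $(h_j)$ has a realization with $d$ states, $e_k=0$ for $k\ge d$.

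Now let $k<d$. Choose $s$ so that the $s\times s$ block Hankel matrix of $(h_j)$ has rank $d$, and let $\sigma>0$ be its $d$-th singular value. For $0\le i<\lfloor T/(2s)\rfloor$, consider the rectangle of blocks
$$2si\le t<2si+s\le j<2s(i+1).$$
On each rectangle, $\mathsf H_T$ is that Hankel matrix with its block rows reversed. If $\mathrm{rank}\,Y\le k$, the residual $\mathsf H_T-[Y]_+$ has spectral norm at least $\sigma$ there.

Add to $[Y]_+$ the leading singular component of the residual on each rectangle. This lowers the squared error by at least $\sigma^2$ per rectangle. The corrections together have order at most one: in Definition 1, take $a_i=0$ at multiples of $2s$ and $a_i=1$ elsewhere. Orders are subadditive, so $e_{k+1}\le e_k-\sigma^2/(2s)$.

**(Step 2) Comparing $H$ with $\mathsf H_T$.** Under stabilizability and detectability, the Riccati recursion converges geometrically to $\Omega$, and $\bar A$ is stable (Kailath et al., 2000). Choose $\gamma<1$ and an induced norm such that $\|\bar A^\top\|\le\gamma$, and such that $\Omega_t-\Omega$, $M_t-M$, and $\bar A_t-\bar A$ are all $O(\gamma^{T-t})$.

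These errors are summable, so any product of $l$ consecutive matrices $\bar A_t^\top$ is $O(\gamma^l)$. Telescoping in (5) then gives, for $j>t$,
$$[SK^o]_{t,j}+M^{-1/2}B^\top(\bar A^\top)^{j-t-1}\Omega=O(\gamma^{j-t}\gamma^{T-j})=O(\gamma^{T-t}).$$
The total squared error is $O\big(\sum_t(T-t)\gamma^{2(T-t)}\big)=O(1)$.

Next, $H=[[SK^o]_+L]_+$ and $\|L\|_\infty=O(1)$. Truncating the series for $h_{j-t}$ at $i=T-j$ introduces another error of size $O(\gamma^{T-t})$ in block $(t,j)$. Therefore
$$\|H-\mathsf H_T\|_F=O(1),\qquad\|H\|_\infty=O(1).\tag{10}$$
Since $\sqrt{\mathcal E_k}$ is the Frobenius distance to a set, $\mathcal E_k(H)/T\to e_k$.

**(Step 3) Upper bound.** The matrix $L^{-1}$ is a Toeplitz section of $\ell^{-1}$, so $\lambda_{\min}(\widehat\Sigma)\ge\lambda_*$. In Theorem 3, $\delta$ is therefore bounded away from zero and $\Delta=O(T^{1-1/p})$. Parts 1 and 2 give $V_{\rm post}/T\to e_0$ and $\limsup\bar\rho(\phi^\star)/T\le e_0-e_k$.

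**(Step 4) Lower bound.** By (2), we may assume $k\ge1$. By Parseval's identity and density, the infimum of $|\ell*v|^2$ over finitely supported unit sequences $v$ is $\lambda_*$. Choose such a $v$ with $k^{1/p}|\ell*v|^2<r_2$.

Take $k$ disjoint translates of $v$, supported at nonnegative times. As their separation grows, the Gram matrix of their convolutions with $\ell$ tends to $|\ell*v|^2I_k$. Fix a separation at which this Gram matrix has Schatten $p$-norm less than $r_2$.

Use the translates as the columns of $U$. They lie in blocks $0,\dots,\tau$, with $\tau$ independent of $T$. For $T\ge\tau$, the matrix $U^\top L^\top LU$ is dominated by the Gram matrix, so $\|LUU^\top L^\top\|_p<r_2$. Part 3 of Theorem 3 gives $\liminf V_{\rm ante}/T\ge e_0-e_k$, and (2) completes the proof. ∎

### A.5 Proof of Theorem 5

Put $a:=\max\{1-r_2,0\}$, $b:=1+r_2$, and $\kappa:=\sqrt{ab}$. The admissible covariances are those with $aI\preceq\Sigma\preceq bI$. The objective in (1) is $b\|X-H\|_F^2$. Hence $\phi^\star$ corresponds to $X=0$, and $V_{\rm post}=b\|H\|_F^2$.

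**(Step 1) Upper bound.** If $a=0$, use (2). Otherwise, let $h^\top$ and $c^\top$ be corresponding rows of $H$ and $H-X$, where $X\in\mathcal L$. Since $h^\top c=|h|^2$,
$$c^\top\Sigma c\ge2\kappa|h|^2-\kappa^2h^\top\Sigma^{-1}h .$$
As in the inequality of Shisha and Mond (1967), we use $\lambda+ab/\lambda\le a+b$ on $[a,b]$ to obtain
$$\rho(\phi^\star,P)\le\mathrm{Tr}\big(H(\Sigma+ab\,\Sigma^{-1}-2\kappa I)H^\top\big)\le(\sqrt b-\sqrt a)^2\|H\|_F^2 .$$

**(Step 2) A family of distributions.** It suffices to prove the lower bound for every interval with $0<a<b$. The case $a=0$ then follows by letting $a\downarrow0$.

Fix $s$. For $0\le i<\lfloor T/s\rfloor$, let window $i$ consist of the block rows $is,\dots,(i+1)s-1$ and the block columns $is+1,\dots,(i+1)s$. Let $G$ keep the entries of $H$ in windows $i\ge1$ and vanish elsewhere. By (10) and $\sum_jj\|h_j\|_F^2<\infty$,
$$\limsup_{T\to\infty}\|H-G\|_F^2/T=O(1/s).\tag{11}$$

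Since $n_x\ge2n_u$, we can choose matrices $U_i$ and $V_i$ supported on the columns of window $i$, each with $sn_u$ orthonormal columns, such that $U_i^\top V_i=0$ and the range of $U_i$ contains the rows of $G$ in that window. Define $\theta>0$ by $\kappa\theta^2=(\sqrt b-\sqrt a)^2$. For orthogonal matrices $O_i$, set
$$w=\sqrt\kappa\Big(I+\theta\sum_{i\ge1}U_iO_iV_{i-1}^\top\Big)y,\qquad y\sim\mathcal N(0,I).$$
In a suitable orthonormal basis, the covariance is a direct sum of scalars $\kappa$ and blocks
$$\kappa\begin{pmatrix}1&\theta\\ \theta&1+\theta^2\end{pmatrix}.$$
Each such block has trace $a+b$ and determinant $ab$. The distribution is therefore admissible.

**(Step 3) The two prediction errors.** The benchmark has observed $V_{i-1}^\top w$ by time $is$. It predicts $U_i^\top w$ by $\theta O_iV_{i-1}^\top w$, with error $\sqrt\kappa\,U_i^\top y$. Its mean squared error in predicting $Gw$ is thus $\kappa\|G\|_F^2$.

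Now draw the $O_i$ independently from Haar measure. The averaged law of $w$ is invariant under every orthogonal map that acts only on the range of one $U_i$. In particular, it is invariant under the reflection that negates the row space of $G_t$. This reflection fixes $w_{[0]},\dots,w_{[t]}$ and negates $G_tw$. Hence $G_tw$ has conditional mean zero given those blocks. Every causal policy therefore has average squared error at least $\mathbb E|Gw|^2=\kappa(1+\theta^2)\|G\|_F^2$ in predicting $Gw$.

By Minkowski's inequality, replacing $G$ by $H$ changes each root-mean-square error by at most $\sqrt b\,\|H-G\|_F$. Subtract the two mean squared errors and divide by $T$. Letting $T\to\infty$ and then $s\to\infty$, (11) gives $\liminf V_{\rm ante}/T\ge\kappa\theta^2e_0$. ∎

### A.6 Proof of Theorem 6

Let $a_{>t}$ denote the blocks of a vector $a$ after block $t$. Row-wise least squares in (4) gives, with $0/0:=0$,
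$$\Gamma(H):=\|H\|_F^2-\mathcal E_1(H)=\sup_a\sum_t\frac{|H_ta|^2}{|a_{>t}|^2}.\tag{12}$$
Thus $\sqrt\Gamma$ is a seminorm bounded by $\|\cdot\|_F$, and adding zero columns does not change $\Gamma$.

Take a graph with $\nu$ vertices, $s-1\ge1$ edges, and clique number $\omega$. For the $j$-th edge $\{i,l\}$, let $\Xi_j$ be the symmetric matrix with $y^\top\Xi_jy=y_iy_l$, so that $\|\Xi_j\|_\infty=1/2$. The theorem of Motzkin and Straus (1965) states that
$$\max_{|y|=1}\sum_{j<s}(y^\top\Xi_jy)^2=\alpha:=\tfrac12(1-1/\omega).$$
The possible values of $\alpha$ are at least $1/(2\nu^2)$ apart. It therefore suffices to recover $\alpha$ to within $3\eta$, where $\eta:=1/(20\nu^2)$. Below, "polynomial" means polynomial in $\nu$.

**(Step 1) Encoding $\alpha$ in (12).** For $1\le j<s$, put $c_j:=20\nu^2+s-j$ and $D_j:=c_jI+\Xi_j$. Put $D_s:=I$ and $D_{s+1}:=0$. Then $D_j\succeq D_{j+1}$ for all $j$. Let $\mathcal W$ be the subspace of vectors $a=(a_1,\dots,a_s)$ of the form
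$$a_j=(D_j-D_{j+1})^{1/2}y,\qquad y\in\mathbb R^\nu .$$
On $\mathcal W$, we have $a_s=y$ and $|a_{\ge j}|^2=y^\top D_jy$.

Define matrices $W_j\succeq0$ and a function $\Psi$ by
$$a^\top W_ja=c_j^3|a_s|^2\quad(j<s),\qquad a^\top W_sa=\sum_{j<s}c_j\,a_s^\top(I+\Xi_j)a_s,\qquad\Psi(a)=\sum_{j=1}^s\frac{a^\top W_ja}{|a_{\ge j}|^2}.$$
For $a\in\mathcal W$ with $|y|=1$, write $\xi_j=y^\top\Xi_jy$. Then
$$\Psi(a)=\sum_{j<s}\Big(\frac{c_j^3}{c_j+\xi_j}+c_j+c_j\xi_j\Big)=\sum_{j<s}(c_j^2+c_j)+\sum_{j<s}\frac{c_j\,\xi_j^2}{c_j+\xi_j}.$$
Since $|c_j/(c_j+\xi_j)-1|\le\eta$ and $\alpha\le1/2$, the maximum of the last sum is within $\eta/2$ of $\alpha$.

We enforce $a\in\mathcal W$ by a penalty. Let $\Pi_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$. Let $G$ have block columns $1,\dots,s$ and block rows
$$G_0:=(W_1+\Lambda\Pi_{\mathcal W})^{1/2},\qquad G_{j-1}:=W_j^{1/2}\quad(2\le j\le s).$$
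Then $G=[G]_+$. For unit $a$, the sum in (12) equals
$$\Lambda-\Lambda\,\mathrm{dist}(a,\mathcal W)^2+\Psi(a).$$

We have $0\le\Psi\le\Psi_0:=\sum_j\|W_j\|_\infty$. Hence only vectors with $\mathrm{dist}(a,\mathcal W)^2\le\Psi_0/\Lambda$ affect the supremum. Each of them is within $\sqrt{2\Psi_0/\Lambda}$ of a unit vector $a'\in\mathcal W$, and $|a'_s|^2\ge1/(c_1+1)$. Within distance $1/(2\sqrt{c_1+1})$ of $a'$, every denominator of $\Psi$ is at least $1/(4(c_1+1))$, so $\Psi$ has a polynomial Lipschitz constant there. A polynomially large integer $\Lambda$ therefore ensures
$$\Big|\Gamma(G)-\Lambda-\sum_{j<s}(c_j^2+c_j)-\alpha\Big|\le\eta.\tag{13}$$

**(Step 2) A control instance.** Let $b$ be a positive integer. In polynomial time, compute an integer matrix $\widehat G=[\widehat G]_+$ whose entries are within $1$ of those of $bG$. Denote its block columns by $\widehat G^1,\dots,\widehat G^s$.

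Let $n_u=\nu s$, and let $E_j$ embed $\mathbb R^{n_u}$ as block $j$ of $\mathbb R^{sn_u}$, for $0\le j<s$. The state is $(z,y)\in\mathbb R^{sn_u}\times\mathbb R^\nu$, and the horizon is $T=Ns$. For $t\equiv j\pmod s$ with $0\le j<s$, the dynamics are
$$z_{t+1}=\begin{cases}E_0u_t+w_t^z,&j=0,\\ z_t-\widehat G^jy_t+E_ju_t+w^z_t,&j\ge1,\end{cases}\qquad y_{t+1}=w_t^y .$$
The cost is $\sum_t|u_t|^2+\sum_{i=1}^N|z_{is}-\widehat G^sy_{is}|^2$. It is separable and has integer coefficients.

Each period of length $s$ contributes $|u|^2+|u-v|^2$, where $u$ stacks the inputs of that period and $v=\widehat Gw^y-\sum_tw_t^z$ involves only its disturbances. The regret of the period is $|\sqrt2u-v/\sqrt2|^2$.

Consequently, $H$ is a direct sum of $N$ copies of one matrix $H'$. The $y$-columns of $\sqrt2H'$ form $\widehat G$, and the other columns have polynomial Frobenius norm independent of $b$. By the seminorm property, a polynomially large $b$ gives
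$$|2\Gamma(H')/b^2-\Gamma(G)|\le\eta.\tag{14}$$

**(Step 3) Amplification.** We have $\mathcal E_1(H)=N\mathcal E_1(H')$. One inequality follows by restricting an approximant to each period. The other follows by concatenating approximants, with zero transition matrices at multiples of $s$. Hence $\Gamma(H)=N\Gamma(H')$.

Apply Theorem 3 with $k=1$, $\tau=0$, and $U$ a coordinate vector in the block $x_0$. Its hypotheses hold because $1<r_2<2^{1/p}$. Together with (2), it gives
$$N\Gamma(H')\le V_{\rm ante}\le V^{\mathcal A}_{\rm ante}\le N\Gamma(H')+O\big((Nsn_u)^{1-1/p}\|H'\|_\infty^2\log^2(Ns+1)\big),$$
where the implied constant depends only on $p$ and $r_2$.

Since $p$ is fixed and finite, a polynomially large $N$ makes the error term at most $\eta Nb^2/2-1$. An estimate of either ex-ante value with additive error $1$ then determines $2\Gamma(H')/b^2$ to within $\eta$. By (13) and (14), it determines $\alpha$ to within $3\eta$, and hence determines the clique number. ∎
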